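# Greedy Q-Learning with Generic Constant Parameters Settles in Every Finite Deterministic Game without Payoff Ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who keep an assessment of each action, choose the action assessed highest, and revise only that assessment. This rule includes payoff-assessment learning and independent tabular Q-learning. We consider finite games with deterministic payoffs and state transitions, such as repeated games with bounded memory, in which different actions of a player never give him the same payoff. For almost every constant weight and discount factor, we prove that the players change their strategies only finitely often, from any initial assessments. Nothing else is assumed about the game, and the limit need not be an equilibrium. The result survives small errors and summable exploration. It therefore proves, for generic costs and learning parameters, the convergence of the pricing algorithms of Calvano, Calzolari, Denicolò and Pastorello. We also consider static games without ties and random weights of order $\gamma_n$, where $\gamma_n$ is non-increasing and non-summable and the noise satisfies a regularity condition. In that setting, settling is guaranteed if and only if $\sum_n\gamma_n^2=\infty$.

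**Keywords:** payoff assessment; Q-learning; repeated games; convergence; algorithmic pricing

## 1. Introduction

Many models of learning in games assume that a player knows his payoff function or sees what his opponents do. The payoff-assessment model of Sarin and Vahid [1,2] assumes neither. A player attaches a number to each action, chooses the action with the largest number, and moves that number toward the payoff he receives. If he also observes a state, and adds a discounted continuation value to the payoff, the rule becomes Q-learning [3].

The first question about several such players is whether they ever stop changing their behaviour. Funai [4] shows that they do in certain coordination games, provided that the weight on the new payoff is drawn afresh at random in every period. He also shows that, with a constant weight, two players can miscoordinate forever from an open set of initial assessments. This leaves open what constant weights do in general.

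That case is the one used in applications. Calvano, Calzolari, Denicolò and Pastorello [5] let Q-learners with a constant weight and exponentially decaying exploration play a repeated pricing game. They point out that no theorem guarantees convergence, and they verify it numerically, run by run. The single-agent theorem [3] does not apply. It needs a stationary environment, vanishing weights and endless exploration, and none of the three is present.

In this paper, we show that such convergence is a general property of the learning rule. Take any finite game with deterministic payoffs and transitions in which different actions of a player never give him the same payoff. For almost every weight and discount factor, greedy players change their strategies only finitely many times. The game may have any number of players, they may observe the state only partly, and it need not have a pure equilibrium. In such games, the randomness that Funai supplies in every period is needed only once, when the parameters are chosen.

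The proof has two parts. First, a player abandons an action only when its assessment has fallen to or below that of another action. The amount by which it overshoots is deducted permanently from the total assessment of his unused actions. Endless switching therefore forces the overshoots to vanish, so that different actions return to exactly the same level again and again.

Second, these exact returns form a linear system whose coefficients are rational functions of the weight and the discount factor. This remains true when the waiting times between switches are unbounded. If the system is solvable at generic parameters, it is also solvable for a nearly myopic player who remembers little but his last payoff. For that player, exact returns require tied payoffs.

We then ask how quickly the weights may vanish. For static games without ties and a regular class of random weights of order $\gamma_n$, the guarantee holds exactly when $\sum_n\gamma_n^2=\infty$. Within this class, the square-summable schedules prescribed for a single learner are precisely those for which it fails.

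## 2. Literature Review

Sarin and Vahid [1] treat a single decision maker, and Sarin [6] treats the prisoner's dilemma. Funai [4] treats static games in which the non-equilibrium profiles either leave some player below his maximin payoff or all give the same payoffs. His Propositions 7 and 8, on non-random weights, are our starting point.

For Q-learners without memory, Asker, Fershtman and Pakes [7] describe rest points in pricing games, and Dolgopolov [8] finds the stochastically stable outcomes of the prisoner's dilemma. The closest convergence result is due to Xu and Zhao [9]. For two players in a symmetric Bertrand-style game, with assessments on a finite grid, they show that every recurrent class of the greedy dynamics is a single state. The observation that an abandoned action loses value is used in [9] and is already implicit in [1]. Our Lemma 1 is an accounting version of it.

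For Q-learners with memory, Bertrand, Duque, Calvano and Gidel [10] study the repeated prisoner's dilemma with a shared, optimistically initialized table. Chica, Guo and Lerman [11] give conditions on the tables under which a price becomes absorbing, and show that these conditions are reached with positive probability. Both papers concern the emergence of particular outcomes. We know of no earlier theorem giving convergence from all initial tables without assumptions on the strategic structure.

Other results concern different regimes. Leslie and Collins [12] and Cominetti, Melo and Sorin [13] use persistent logit noise and vanishing weights. Banchio and Mantegazza [14] study a small-weight limit with persistent exploration. Arslan and Yüksel [15] modify the algorithm and assume weak acyclicity.

Mathematically, our theorem resembles results on the generic periodicity of piecewise contractions [16,17]. Our maps are not contractions, since unused assessments do not move. Our conclusion also goes beyond periodicity, because it excludes periodic changes of strategy.

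Section 3 sets out the model, and Section 4 gives the main theorem. Sections 5 and 6 treat pricing games and static games. Section 7 considers vanishing weights, and Section 8 concludes. The longer proofs are in the Appendix.

## 3. General Games

There are $M$ players and a finite set $X$ of states. Player $i$ has a finite set $S^i$ of at least two actions. In period $n$, the state is $x_n$, and player $i$ sees a signal $h^i(x_n)$ in a finite set $O^i$. The players choose a profile $s_n=(s_n^i)_i$, and we call $z_n=(x_n,s_n)$ the *move*. Player $i$ receives $u^i(z_n)$, and the next state is $x_{n+1}=f(z_n)$. Let $U$ be the largest absolute value of a payoff.

The game is *static* if $X$ has one element. A repeated game with bounded memory is obtained by letting the state be the list of recent action profiles.

**Definition 1.** The game has *no ties* if, for every player $i$, we have $u^i(x,s)\ne u^i(x',t)$ whenever $h^i(x)=h^i(x')$ and $s^i\neq t^i$. We write $\Delta>0$ for the smallest absolute value of these differences.

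Payoffs of different players are not compared, so symmetric and zero-sum games are allowed.

Player $i$ holds an assessment $Q_n^i(o,a)$ for each signal $o$ and action $a$. He has a weight $\lambda^i$ and a discount factor $\delta^i$, with $(\lambda^i,\delta^i)\in\Theta=(0,1]\times[0,1)$. With $o=h^i(x_n)$ and $o'=h^i(x_{n+1})$, he updates by

$$Q^i_{n+1}(o,s_n^i)=(1-\lambda^i)Q^i_n(o,s^i_n)+\lambda^i\Big[u^i(z_n)+\delta^i\max_aQ_n^i(o',a)\Big].\tag{1}$$

His other assessments do not change. He is *greedy* if $s_n^i$ maximizes $Q_n^i(o,\cdot)$. A static game with $\delta^i=0$ gives the model of Sarin and Vahid.

**Definition 2.** Let $K^i$ be the field generated over $\mathbb Q$ by the payoffs of player $i$. The parameters are *generic* if, for each $i$, either $\lambda^i$ and $\delta^i$ are algebraically independent over $K^i$, or $\delta^i=0$ and $\lambda^i$ is transcendental over $K^i$.

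Since $K^i$ is countable, almost every pair in $\Theta$ is generic, and so is almost every weight when $\delta^i=0$. The players may all use the same parameters.

To allow for errors, we call a sequence of moves and assessments an *$\eta$-path* if, in every period and for every player:

- the chosen action is assessed within $\eta$ of the best action at the current signal;
- Equation (1) holds up to an error of at most $\eta$, and the other assessments do not change.

A $0$-path is greedy play with an arbitrary tie break rule. Suppose that $\eta\le1$ and

$$B\ge\max_i\frac{U+1/\lambda^i}{1-\delta^i}.\tag{2}$$

Then assessments that start in $[-B,B]$ stay there, whatever actions are chosen.

Player $i$ *switches* in period $n$ if, the next time he sees the signal $h^i(x_n)$, he chooses an action other than $s^i_n$. Play *settles* if there are only finitely many switches. Each player then eventually follows one pure strategy from signals to actions, and play enters a cycle of at most $|X|$ moves.

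## 4. Results

We begin by recording what a switch costs. Fix an $\eta$-path. Let the *plan* $\pi^i_n(o)$ be the action that $i$ chooses at the first occurrence of $o$ in or after period $n$. If there is no such occurrence, use the last action he chose at $o$, or a fixed action if he never sees $o$. The plan changes only when $i$ switches, and only at the current signal. Actions outside the plan are called *idle*. Define

$$V^i_n(o)=Q^i_n(o,\pi^i_n(o)),\qquad T^i_n(o)=\max_{a\ne\pi^i_n(o)}Q^i_n(o,a),\qquad R_n=\sum_{i,o}\ \sum_{a\ne\pi^i_n(o)}Q^i_n(o,a).$$

With $o=h^i(x_n)$, the *overshoot* is $e^i_n=V^i_{n+1}(o)-Q^i_{n+1}(o,s^i_n)$. It is zero unless $i$ switches.

For a move $z=(x,s)$, let $F^i_z$ be the affine map of $\mathbb R^{O^i}$ that replaces the coordinate $o=h^i(x)$ of a vector $V$ by

$$(1-\lambda^i)V(o)+\lambda^i\big[u^i(z)+\delta^iV(o')\big],\qquad o'=h^i(f(z)),$$

and leaves the other coordinates alone.

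**Lemma 1.** *Along an $\eta$-path, with $o=h^i(x_n)$:*

*(i) $e^i_n\ge-\eta$ and $R_{n+1}=R_n-\sum_ie^i_n$.*

*(ii) $\|T^i_{n+1}-T^i_n\|_\infty\le|e^i_n|$. If $i$ switches in period $n$, then $|V^i_{n+1}(o)-T^i_n(o)|\le\eta$.*

*(iii) $V^i_{n+1}$ and $F^i_{z_n}(V^i_n)$ differ only at $o$, and there by at most $2\eta+|e^i_n|$.*

**Proof.** Without a switch, the idle assessments of $i$ do not change. Suppose that he switches to $b$, and put $y=Q^i_{n+1}(o,s^i_n)$. After period $n$, his assessments at $o$ stay fixed until he chooses $b$. Hence

$$\max\{y,T^i_n(o)\}-\eta\le V^i_{n+1}(o)=Q^i_n(o,b)\le T^i_n(o).$$

In his list of idle assessments, $Q^i_n(o,b)$ is replaced by $y=Q^i_n(o,b)-e^i_n$. This gives (i) and (ii).

For (iii), let $o'=h^i(x_{n+1})$. The number $\max_aQ^i_n(o',a)$ is within $\eta$ of $V^i_n(o')$. This follows from the choice in period $n$ if $o'=o$, and from the choice in period $n+1$ otherwise. Thus, the updated assessment is within $2\eta$ of $F^i_{z_n}(V^i_n)(o)$, and $V^i_{n+1}(o)$ differs from the updated assessment by $e^i_n$. □

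Under greedy play, $R_n$ is bounded and non-increasing, so the overshoots are summable. This alone does not stop the switching, as the examples in Section 6 show. The main step is to prove that overshoots cannot remain small.

A *spell* is an interval of periods that starts in period 1, or just after a period with a switch, and ends with the next period containing a switch. All plans are constant during a spell.

**Proposition 1.** *Suppose that the game has no ties and the parameters are generic. For every $B$, there are $m\in\mathbb N$ and $\nu>0$ with the following property. Along any $\eta$-path with $\eta\le\nu$ and assessments in $[-B,B]$, the sum of $|e^i_n|$ over all players and over any $m$ consecutive spells is at least $\nu$.*

**Proof.** See Appendix A. □

**Theorem 1.** *Suppose that the game has no ties and the parameters are generic. For every $B$, there are $\eta>0$ and $C<\infty$ such that every $\eta$-path with initial assessments in $[-B,B]$ has at most $C$ switches. In particular, greedy play settles from every initial state and all initial assessments, under any tie break rule.*

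**Proof.** Enlarge $B$ so that (2) holds. Take $m$ and $\nu$ from Proposition 1, and let $\eta=\min\{1,\nu/(4Mm)\}$. In $m$ consecutive spells, at most $Mm$ overshoots are non-zero, and each is at least $-\eta$. Over these spells, $R_n$ therefore falls by

$$\sum e^i_n\ \ge\ \sum|e^i_n|-2Mm\eta\ \ge\ \nu/2.$$

If $D$ is the total number of assessments, then $|R_n|\le BD$. Hence there are fewer than $m(4BD/\nu+1)$ spells, and each contains at most $M$ switches. □

Because the bound is uniform and tolerates errors, it extends to players who explore.

**Corollary 1.** *Suppose that the game has no ties, the parameters are generic, and players update by (1) from any initial assessments.*

*(i) If each player is greedy in period $n$ except with probability at most $\varepsilon_n$, and $\sum_n\varepsilon_n<\infty$, then play settles almost surely.*

*(ii) The same holds if actions are chosen with probabilities proportional to $\exp(\beta_nQ^i_n(o,a))$, where $\beta_n/\log n\to\infty$.*

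*(iii) Under any choice rule, the first $n$ periods contain at most $C'(1+E_n)$ switches, where $E_n$ counts those periods in which some choice is not greedy. The constant $C'$ does not depend on $n$ or on the choice rule.*

**Proof.** Take $B$ that satisfies (2) and bounds the initial assessments, and take $\eta$ and $C$ from Theorem 1. The probability that player $i$ chooses an action more than $\eta$ below the best is at most $\varepsilon_n$ in (i), and at most $|S^i|e^{-\eta\beta_n}$ in (ii). Both bounds are summable. By the Borel–Cantelli lemma, play is almost surely an $\eta$-path from some period on.

For (iii), each stretch of greedy periods can be continued to a $0$-path. A switch in the stretch is either a switch of that path or occurs at the last occurrence of a signal in the stretch. Thus, each stretch contains at most $C+\sum_i|O^i|$ switches. Each remaining period contains at most $M$. □

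The transcendence condition in Definition 2 can also be relaxed.

**Corollary 2.** *Fix a game with no ties and a bound $B$. The parameter profiles for which there are $\eta$ and $C$ as in Theorem 1 include an open set of full measure in $\Theta^M$. If all players use the same parameters, the same is true in $\Theta$.*

**Proof.** Take a generic profile, with $B$ enlarged to satisfy (2) and $\eta\le1$ from Theorem 1. For all sufficiently close parameters, the right side of (1) changes by at most $\eta/2$ when assessments lie in $[-B,B]$. By induction on $n$, an $(\eta/2)$-path for these parameters stays in $[-B,B]$ and is an $\eta$-path for the generic profile. The union of these neighbourhoods contains every generic profile. □

We next describe where play can end when every player observes the state. Let $\underline Q^i$ be the unique solution of

$$\underline Q^i(x,a)=\min_{s:\,s^i=a}\Big[u^i(x,s)+\delta^i\max_b\underline Q^i(f(x,s),b)\Big].$$

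Then $\underline V^i(x)=\max_a\underline Q^i(x,a)$ is the discounted pure maximin payoff. Call initial assessments *admissible* if $Q^i_1\ge\underline Q^i$ for all $i$. For a cycle $c$ of moves through distinct states, let $W^i_c(x)$ be the discounted payoff from following $c$ forever from its state $x$.

**Proposition 2.** *Suppose that all players observe the state and update by (1).*

*(i) If play is eventually greedy and settles on $c$, then the assessments of the actions used on $c$ converge to $W^i_c$. If the initial assessments are admissible, then $W^i_c\ge\underline V^i$ on $c$.*

*(ii) If $W^i_c>\underline V^i$ on $c$ for all $i$, then greedy play started on $c$ follows $c$ forever, for a non-empty open set of admissible initial assessments.*

**Proof.** (i) Eventually $V^i_{n+1}=F^i_{z_n}(V^i_n)$. Each of these maps fixes $W^i_c$, and their composition around $c$ is a contraction on the states of $c$ (see the proof of Lemma 2 in Appendix A). This gives convergence. The inequality $Q^i_n\ge\underline Q^i$ is preserved by (1), which gives the bound.

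(ii) Choose $\varepsilon>0$ with $W^i_c-\underline V^i>2\varepsilon$ on $c$ for all $i$. Put the assessments used on $c$ within $\varepsilon$ of $W^i_c$, and put all others in $(\underline Q^i,\underline Q^i+\varepsilon)$. Updates along $c$ keep the former within $\varepsilon$ of $W^i_c$, so their actions remain the only greedy ones. □

## 5. Repeated Pricing Games

Let $M$ firms choose prices from finite grids. Firm $i$ has marginal cost $\mu^i$ and faces demand $q^i(s)$, so its profit is $(s^i-\mu^i)q^i(s)$. Each firm conditions on any function of a bounded number of past price profiles. The baseline model of [5] has logit demand, one period of memory, a constant weight and exploration probability $\varepsilon_n=e^{-\beta n}$.

**Corollary 3.** *Fix the grids and a demand system that is strictly positive at every price profile. Exclude finitely many values of each $\mu^i$. Then, for generic parameters, summable exploration probabilities and any initial assessments, the firms almost surely settle on pure strategies, and prices are eventually periodic.*

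**Proof.** Let $s^i\ne t^i$. The equation $(s^i-\mu^i)q^i(s)=(t^i-\mu^i)q^i(t)$ has one solution $\mu^i$ if $q^i(s)\ne q^i(t)$, and none if $q^i(s)=q^i(t)>0$. Once these solutions are excluded, the game has no ties, and Corollary 1(i) applies. □

Thus, convergence in such a simulation is not by itself evidence that an equilibrium has been learned. It occurs whatever the incentives in the game are. Proposition 2 shows how little it restricts the outcome.

## 6. Static Games

In this section, the game is static, $\delta^i=0$, and the players are greedy. Admissibility now means that no action is initially assessed below its worst payoff, which is implied by the assumption in [4]. For games without ties, we obtain a version of [4, Theorem 1(i)] with no randomness.

**Corollary 4.** *Suppose that the game has no ties and that, at every profile that is not a Nash equilibrium, some player receives less than his pure maximin payoff. For generic constant weights and all admissible initial assessments, play settles on a strict Nash equilibrium.*

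**Proof.** By Theorem 1 and Proposition 2(i), play settles on a profile that gives everyone at least his maximin payoff. This profile is a Nash equilibrium, and it is strict because there are no ties. □

Neither hypothesis of Theorem 1 can be dropped. For ties, consider $2\times2$ coordination games with zero payoffs off the diagonal. Funai [4, Proposition 8] shows that, for every constant weight in $(0,1)$, some initial assessments lead to endless miscoordination.

For genericity, consider the following game, which has no ties:

| | Left | Right |
|---|---|---|
| **Up** | 6, 1 | 0, 6 |
| **Down** | 1, 4 | 4, 0 |

Let both weights be $1/2$, and let $0<d\le1$. Give Up and Down the assessments $2+d$ and $2+d/2$. Give Left and Right the assessments $3+d/2$ and $2+d/2$. The next four profiles are

$$(\text{Up},\text{Left}),\quad(\text{Up},\text{Right}),\quad(\text{Down},\text{Right}),\quad(\text{Down},\text{Left}).$$

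Afterwards, the assessments have their original form with $d/4$ in place of $d$, so play never settles. The reason is that, at weight $1/2$, the payoff sequences $(6,0)$ and $(4,1)$ both return an assessment of 2 to itself. At any transcendental weights, play in this game settles, although there is no pure Nash equilibrium.

## 7. Vanishing Weighting Parameters

We keep the static game with $\delta^i=0$, and let the weights vary over time:

$$\lambda^i_n=1-\exp(-\gamma_n\xi^i_n).$$

The *schedule* $\gamma_n\in(0,1]$ is non-increasing, with $\sum_n\gamma_n=\infty$. The shocks $\xi^i_n>0$ are independent and identically distributed across players and periods. They have mean one and a density $g$ such that, for some $\kappa$ and all $t\ge0$,

$$g(t)\le\kappa\Pr(\xi>t),\qquad \mathbb E[\xi-t\mid\xi>t]\le\kappa.\tag{3}$$

Every gamma distribution with mean one and shape at least one satisfies (3), so the shocks may have arbitrarily small variance. Exponential shocks with $\gamma_n=1$ give uniform weights, an instance of the model in [4].

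Players are greedy and keep their current action in case of a tie. Other ties are broken without reference to shocks not yet realized. Let $\tau$ be the first period from which the action profile is constant, with $\tau=\infty$ if there is none.

**Theorem 2.** *In the model of this section, play settles almost surely in every static game without ties, from all initial assessments, if and only if $\sum_n\gamma_n^2=\infty$. More precisely:*

*(i) For each game without ties and all initial assessments, there is a constant $C$, independent of the schedule, such that*

$$\mathbb E\Big[\sum_{n<\tau}\gamma_n^2\Big]\le C.$$

*(ii) For every $A>0$ and $\varepsilon\in(0,1)$, there is a non-empty open set of $3\times3$ games without ties and admissible initial assessments, independent of the schedule, on which*

$$\Pr(\tau>n)\ge1-\varepsilon\quad\text{whenever}\quad\sum_{k\le n}\gamma_k^2\le A.$$

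*These games satisfy the payoff condition of Corollary 4. Part (ii) also holds for non-random weights, that is, for $\xi\equiv1$.*

**Proof.** Parts (i) and (ii) are proved in Appendices B and C. If $\sum\gamma_n^2=\infty$, then (i) gives $\tau<\infty$ almost surely. Otherwise, (ii) with $A=\sum\gamma_n^2$ gives $\Pr(\tau=\infty)\ge1-\varepsilon$. □

For $\gamma_n=n^{-p}$ with $0\le p\le1$, the guarantee therefore holds exactly when $p\le1/2$. For a constant schedule $\gamma$, the expected settling time is $O(\gamma^{-2})$, and this order is attained.

The square has a simple explanation. A switch lowers the idle assessments by an amount of order $\gamma_n$. However, a player who has built up a lead for his current action needs about $1/\gamma_n$ periods to lose it. The idle assessments may therefore fall by only about $\gamma_n^2$ per period.

## 8. Conclusions and Discussion

In finite deterministic games, the endless miscoordination that constant weights can produce requires a coincidence, either in the payoffs or in the learning parameters. Without one, greedy players settle, whatever their number, their signals or their incentives. Square-summable weights behave differently, since they allow endless switching in an open set of games.

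Several questions remain. Theorem 1 bounds the number of switches but not the date of the last one. Its constants come from compactness, so it does not certify a given rational pair such as $(\lambda,\delta)=(0.15,0.95)$. It tolerates small payoff shocks, but we have not treated large shocks or random transitions. Finally, we do not know whether the positive part of Theorem 2 extends to games with states, or to non-random vanishing weights in almost every game.

## Appendix

### A. Proof of Proposition 1

We drop the superscript $i$ when the player is fixed, and write $\rho=1-\lambda(1-\delta)<1$. The map $F_z$ *updates* the coordinate $o$ and *reads* the coordinate $o'$. By its definition,

$$|F_z(V)(o)-F_z(V')(o)|\le\rho\max\{|V(o)-V'(o)|,\ |V(o')-V'(o')|\}.\tag{4}$$

#### A.1. Limits of Spells

A *word* is a finite sequence of moves, each made in the state produced by the one before. For a word $w$, let $F_w$ be the composition of the maps of its moves, applied in the order of play. A *cycle* is a non-empty word that returns to its initial state.

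A *block* is either a non-empty word or a formal expression $pc^\infty r$. In the second case, $c$ is a cycle, $r$ is non-empty, and $pcr$ is a word. Every block has an initial state and a last move. We set

$$F_{pc^\infty r}=\lim_{k\to\infty}F_{pc^kr}.$$

**Lemma 2.** *This limit exists for all $(\lambda,\delta)\in\Theta$. For every block $w$, the coefficients of the affine map $F_w$ are quotients of polynomials in $(\lambda,\delta)$ over $K^i$, with denominators that do not vanish on $\Theta$.*

**Proof.** For words, the coefficients are polynomials. Let $O_c$ be the set of signals seen along a cycle $c$. All coordinates updated or read along $c$ lie in $O_c$. Hence $F_c$ fixes the other coordinates and acts on $\mathbb R^{O_c}$ as $V\mapsto PV+q$, with $P$ and $q$ polynomial.

Every coordinate in $O_c$ is updated at least once, so (4) gives $\|P\|_\infty\le\rho$. The iterates of $F_c$ therefore converge to the map that replaces the coordinates in $O_c$ by $(I-P)^{-1}q$. Since $\det(I-P)\neq0$ on $\Theta$, Cramer's rule gives the claim. □

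#### A.2. Exact Returns

**Lemma 3.** *Suppose that the game has no ties and the parameters are generic, and fix a player $i$. Let $w_1,w_2,\dots$ be blocks, each starting in the state produced by the last move of the one before. Let $V_0\in\mathbb R^{O^i}$ and $V_j=F_{w_j}(V_{j-1})$.*

*Suppose that there are a signal $o$, a number $L$ and an infinite set $J$ such that, for every $j\in J$, the last move of $w_j$ is made at signal $o$ and $V_j(o)=L$. Then player $i$'s action in that last move is the same for all large $j\in J$.*

**Proof.** *Step 1: a solution in rational functions.* Let $\mathbb K$ be the field of rational functions of $(\lambda,\delta)$ over $K^i$. If $\delta^i=0$, set $\delta=0$ throughout and use rational functions of $\lambda$ alone. By genericity, evaluation at the true parameters embeds $\mathbb K$ in $\mathbb R$.

By Lemma 2, $V_j(o)=a_j\cdot V_0+b_j$, where $b_j$ and the entries of $a_j$ belong to $\mathbb K$ and have denominators that do not vanish on $\Theta$. Consider the equations

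$$a_j\cdot v+b_j=l\qquad(j\in J)\tag{5}$$

in the finitely many unknowns $(v,l)$. If they had no solution over $\mathbb K$, a finite $\mathbb K$-linear combination of them would read $1=0$. Evaluating this combination at the true parameters would contradict the existence of the real solution $(V_0,L)$. Thus, (5) has a solution $(v,l)$ with entries in $\mathbb K$.

*Step 2: a change of parameters.* A non-zero polynomial cannot vanish on an open set. We can therefore choose $(\lambda',\delta')\in\Theta$, with $\delta'=0$ if $\delta^i=0$, at which the finitely many denominators of $v$ and $l$ are non-zero and

$$\delta'\le\tfrac14,\qquad 3U(1-\lambda')+2U\delta'<\Delta/2.$$

Run the same blocks with these parameters, starting from $V_0'=v(\lambda',\delta')$, and call the resulting vectors $V'_j$. We use only the affine maps here; the moves need not be greedy for the new parameters. By (5), $V'_j(o)$ equals one number $L'$ for all $j\in J$.

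*Step 3: the initial vector is forgotten.* Let $O_\infty$ be the set of signals seen in infinitely many blocks. A signal that is read is the signal of the next move. Hence, from some block on, only coordinates in $O_\infty$ are updated or read.

Suppose that these coordinates are at most $\frac43U+D$ in absolute value, with $D\ge0$. Since $\delta'\le\frac14$, an update leaves the updated coordinate at most $\frac43U+\rho'D$ in absolute value, where $\rho'=1-\lambda'(1-\delta')<1$. These bounds pass to the limits that define infinite blocks. Every coordinate in $O_\infty$ is updated in infinitely many blocks. Eventually, therefore, all of them are at most $2U$ in absolute value, including just before the last move of a block.

*Step 4: conclusion.* Let $u_j$ be player $i$'s payoff in the last move of $w_j$. For large $j\in J$, the definition of $F_z$ gives

$$|L'-u_j|=|V_j'(o)-u_j|\le3U(1-\lambda')+2U\delta'<\Delta/2.$$

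Any two of these payoffs differ by less than $\Delta$, and they are received at the same signal. By Definition 1, they come from the same action. □

#### A.3. Compactness

Suppose that Proposition 1 fails for some $B$. Then, for every $m$, there is a $(1/m)$-path with assessments in $[-B,B]$ and $m$ consecutive spells in which $\sum|e^i_n|<1/m$. Let $w_1^m,\dots,w^m_m$ be the words played in these spells. Let $V^{i,m}_0$ and $L^{i,m}$ be the vectors $V^i$ and $T^i$ at the start of the first spell, and define

$$V^{i,m}_j=F^i_{w^m_j}(V^{i,m}_{j-1}).$$

By Lemma 1(iii), the actual vector $V^i_n$ follows the maps $F^i_{z_n}$ with an error of at most $3/m$ per period, made in the updated coordinate only. By (4) and induction, its distance from the error-free sequence never exceeds $3/(m(1-\rho^i))$, however long the spells are. By Lemma 1(ii), $T^i_n$ stays within $1/m$ of $L^{i,m}$. Thus, if $i$ switches at signal $o$ at the end of spell $j$, then

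$$|V^{i,m}_j(o)-L^{i,m}(o)|\le\frac{3}{m(1-\rho^i)}+\frac2m.\tag{6}$$

During a spell, the move is a function of the state. A spell longer than $2|X|$ therefore has the form $pc^kr$, where $c$ is a cycle, $r$ is non-empty, and $p$, $c$ and $r$ each have length at most $|X|$. By a diagonal argument, we may pass to a subsequence of $m$ along which $V_0^{i,m}$ and $L^{i,m}$ converge for all $i$ and, for each fixed $j$:

- the plans $\pi_{(j)}$ in force during spell $j$ are eventually independent of $m$;
- $w^m_j$ is eventually constant, or eventually equals $pc^{k}r$ with fixed $p,c,r$ and $k\to\infty$.

This gives consecutive blocks $w_1,w_2,\dots$ and limits $L^i$ and $V^i_j=F^i_{w_j}(V^i_{j-1})$.

Since $\pi_{(j+1)}\ne\pi_{(j)}$ for every $j$, there are a player $i$ and a signal $o$ for which

$$J=\{j:\pi^i_{(j+1)}(o)\ne\pi^i_{(j)}(o)\}$$

is infinite. For $j\in J$, the last move of $w_j$ is made at signal $o$ with action $\pi^i_{(j)}(o)$, and (6) gives $V^i_j(o)=L^i(o)$. By the definition of $J$, these actions differ at consecutive elements of $J$. This contradicts Lemma 3. □

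### B. Proof of Theorem 2(i)

Rescale so that all payoffs and initial assessments lie in $[0,1]$. Constants below may depend on the game, the initial assessments and the law of $\xi$, but not on the schedule. Let $\mathcal F_n$ be the history up to and including the choice of $s_n$.

Let $T^i_n$ be the largest idle assessment of player $i$. It is non-increasing in $n$. If $u^i(s_n)\ge T^i_n$ for all $i$, the profile never changes again. Conversely, suppose that the profile is constant from period $n$ on. Since $\sum_k\gamma_k\xi^i_k=\infty$ almost surely, the assessments in use converge to the payoffs, so these inequalities hold. Thus, $\tau$ is almost surely the first period in which they hold. It is a stopping time, and the periods before it are divided into finite spells.

For a switch of player $i$ in period $n$, write $u=u^i(s_n)$ and $T=T^i_n$, and call $y=Q^i_{n+1}(s^i_n)$ its *landing point*. Then $u<y<T$.

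*Step 1: a level-crossing inequality.* A switch replaces the idle assessment $T$ by $y$. For any level $v$, the number of idle assessments above $v$ never rises, and it falls whenever $y<v<T$. Hence player $i$ has at most $|S^i|$ switches with $y<v<T$.

Condition on $\mathcal F_n$, and suppose that $u<T$. The updated assessment is $y=u+(H-u)e^{-\gamma_n\xi^i_n}$, where $H=Q^i_n(s^i_n)\ge T$. By the first inequality in (3), its density at $v\in(u,T)$ is at most

$$\frac{\kappa\Pr(y<v\mid\mathcal F_n)}{\gamma_n(v-u)}.$$

Multiply by $\gamma_n(v-u)\varphi(v)$, integrate over $v$, and sum over $n$. For every measurable $\varphi\ge0$, this gives

$$\mathbb E\sum_{\text{switches of }i}\gamma_n(y-u)\varphi(y)\le\kappa|S^i|\int_0^1\varphi(v)\,dv.\tag{7}$$

*Step 2: the total cost of switches.* Let $d$ be the distance from the landing point to the set of payoffs of the player's other actions, that is, those other than the abandoned one. Give the switch the *cost* $\gamma_n(1+\log(1/d))$. We claim that the expected total cost is bounded.

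Call a switch *far* if $y-u\ge\Delta/3$, and *near* otherwise. For far switches, apply (7) with $\varphi(v)=1+\log(1/d_0(v))$, where $d_0(v)$ is the distance from $v$ to the finite set of all payoffs of $i$. This function is integrable, so far switches have bounded expected cost.

A near switch has $d\ge2\Delta/3$, so it suffices to bound the sum of $\gamma_n$ over near switches. Apart from the player's first switch, there are two cases.

- His preceding switch was far. Its cost is then at least the present $\gamma_n$, and each far switch is used in this way at most once.
- His preceding switch was near. The two switches abandon different actions, so their landing points differ by at least $\Delta/3$.

The second case occurs a bounded number of times. Indeed, $T$ is non-increasing in $[0,1]$, and the overshoots $T-y$ sum to at most $|S^i|-1$. The sequence of landing points therefore has total variation at most $2|S^i|$. This proves the claim.

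*Step 3: the length of spells.* Consider a spell from period $n_0$ to period $n_1$. Choose a player $i$ who switches at its end, say to action $b$. His current assessment is still at least $T$ at the start of period $n_1$, so

$$\sum_{n_0\le n<n_1}\gamma_n\xi^i_n\le\log\frac1{T-u}.$$

With $\zeta_n=\min\{1,\xi^1_n,\dots,\xi^M_n\}$, it follows that

$$\sum_{n_0\le n\le n_1}\gamma_n^2\zeta_n\le\gamma_{n_0}\Big(1+\log\frac1{T-u}\Big).\tag{8}$$

Here, $T$ is the assessment of $b$. If $b$ has never been chosen, then $T-u$ is a positive difference between an initial assessment and a payoff. The right side of (8) is then bounded by a constant, and this happens at most once for each action.

Otherwise, $T$ is the landing point of the last switch away from $b$. That switch occurred before $n_0$ and had $d\le T-u$, so its cost is at least the right side of (8). It is charged only once, because $b$ is now chosen again.

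By Step 2, $\mathbb E\sum_{n<\tau}\gamma_n^2\zeta_n$ is therefore bounded. The event $\{n<\tau\}$ belongs to $\mathcal F_n$, and $\zeta_n$ is independent of $\mathcal F_n$. Dividing by $\mathbb E\zeta_1>0$ completes the proof. □

### C. Proof of Theorem 2(ii)

We use only the second inequality in (3), at those $t$ for which $\Pr(\xi>t)>0$. It also holds for $\xi\equiv1$, with $\kappa=1$. It implies that $\mathbb E\xi^2=2\int_0^\infty\mathbb E(\xi-t)^+dt\le2\kappa$. Put

$$b=\sqrt{8\kappa A/\varepsilon},\qquad\theta=\tfrac12e^{-4b-1},\qquad D=2\kappa(A+1)/\varepsilon,\qquad\sigma=\theta e^{-D}/7.$$

*The games.* Each player has actions 1, 2 and 3. When both choose from $\{1,2\}$, player 1 *wins* if the actions agree, and player 2 wins if they differ. The other player *loses*. Payoffs are chosen as follows:

| Situation of the player | Payoff lies in |
|---|---|
| He wins | $(1,2)$ |
| He loses, or plays 1 or 2 against 3 | $(0,\sigma)$ |
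| He plays 3 against 1 or 2 | $(\sigma,2\sigma)$ |
| Both play 3 | $(2,3)$ |

The only pure Nash equilibrium is $(3,3)$. At every other profile, someone receives less than $\sigma$, which is below his maximin payoff.

Give actions 1, 2 and 3 initial assessments in $(\frac12,1)$, $(\frac\theta2,\theta)$ and $(2\sigma,3\sigma)$, respectively. These are admissible. After the games with ties are removed, we have a non-empty open set.

Let $n^*$ be the first period in which some assessment of action 1 or 2 is at most $3\sigma$. Before $n^*$, action 3 is not chosen, and each $T^i_k$ lies in $(3\sigma,\theta)$. The winner does not switch, and the loser's payoff is below his $T^i_k$. By the description of $\tau$ in Appendix B, $n^*>n$ implies $\tau>n$.

Fix $n$ with $\sum_{k\le n}\gamma_k^2\le A$. From now on, we consider only switches in periods $k\le n$ with $k<n^*$.

*Switches are rare.* Let $G$ be the event that $|\sum_{k\le m}\gamma_k(\xi^i_k-1)|\le b$ for all $m\le n$ and both players. Kolmogorov's inequality gives $\Pr(G)\ge1-4\kappa A/b^2=1-\varepsilon/2$.

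Work on $G$, and suppose that a spell begins with the loser's current assessment above $1/2$, as the first spell does. His payoff is positive, and his assessment must fall below $\theta$ before he switches. His sum of $\gamma_k\xi^i_k$ over the spell is therefore at least $4b+1$. Hence $\sum\gamma_k\ge2b+1$ over the spell, and the winner's sum of $\gamma_k\xi^i_k$ is at least 1.

The winner thus ends the spell with an assessment of at least $1-e^{-1}>1/2$, and he is the loser in the next spell. By induction, $\sum\gamma_k\ge1$ over every spell under consideration. Since the schedule is non-increasing,

$$\sum_{\text{switches}}\gamma_k\le\sum_{k\le n}\gamma_k^2\le A\qquad\text{on }G.\tag{9}$$

*Overshoots are small.* A switch in period $k$ occurs when the loser's shock $\xi$ exceeds a number $t\ge0$ determined by $\mathcal F_k$. Its landing point satisfies $y-u=(T-u)e^{-\gamma_k(\xi-t)}$. Since $u>0$, we have $\log(T/y)\le\gamma_k(\xi-t)$. Given $\mathcal F_k$ and the occurrence of the switch, this has mean at most $\kappa\gamma_k$.

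Let $Z$ be the sum of $\log(T/y)$ over those switches for which the values of $\gamma$ at all earlier switches sum to at most $A$. This restriction depends only on the past, and the values of $\gamma$ at the included switches sum to at most $A+1$. Thus, $\mathbb EZ\le\kappa(A+1)$, and Markov's inequality gives $\Pr(Z>D)\le\varepsilon/2$.

On $G$, (9) shows that $Z$ includes every switch under consideration. Each switch multiplies the player's idle assessment among actions 1 and 2 by $y/T$. On $G\cap\{Z\le D\}$, the assessments of these actions therefore remain at least $\frac\theta2e^{-D}>3\sigma$ up to and including period $\min\{n,n^*\}$. Hence $n^*>n$ with probability at least $1-\varepsilon$. □
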